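# How Many Extra Experts Do Constraints Cost? Choosing a Panel in Multi-Objective Learn-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learn-to-defer system passes some of its decisions to human experts. The $d$-dimensional generalized Neyman–Pearson lemma ($d$-GNP) describes its optimal rule under $m$ constraints once the experts are given. We ask how to choose those experts from a pool. Under constraints, experts can be useless separately and valuable together, so greedy selection loses its guarantee. We give a deterministic polynomial-time algorithm that hires at most $s+2m+2$ experts, satisfies every constraint exactly, and obtains a $1-1/e$ fraction of the gain of the best $s$ experts. With no extra hires and $m<s$, the best polynomial-time ratio is $1-1/e-\Theta(m/s)$ for each fixed value of $m/s$, unless P = NP. The method also gives this optimal order of loss for maximizing several monotone submodular functions simultaneously.

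## 1 Introduction

In applications such as medical diagnosis, a classifier can improve its results by leaving some cases to a human. Learn-to-defer (L2D) methods learn this division of labor [2, 3]. A deployed system must often meet further requirements, such as fairness between groups or a limit on human intervention. Charusaie and Samadi [1] express these requirements through embedding functions. Their $d$-GNP lemma shows that the optimal rule maximizes a linear combination of the embeddings at each input.

The lemma takes the available actions as given. A hospital with records of many specialists, however, must first decide whom to put on its panel. Without constraints, this is a facility location problem. Experts have diminishing returns, and greedy selection obtains a $1-1/e$ fraction of the best gain [6, 7].

Constraints remove this structure. An expert who helps only one group may be unusable until an expert for another group is hired. More generally, the biases of several experts may have to cancel. Satisfying the constraints on average over a random panel is not enough, because only one panel is hired.

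We show that the resulting cost is additive: two extra experts per performance measure restore the unconstrained guarantee. No margin condition or bound on the multipliers is needed. Our contributions are as follows.

- In Section 3, we formulate panel selection and show that a loss of order $m/s$ is unavoidable, already for equalized odds.
- In Section 4, we round a rule that uses many experts to one that uses few, scaling its effect on all performance measures by exactly the same factor. We apply the same method to multi-objective submodular maximization.
- In Section 5, we derive an algorithm whose loss matches the lower bound up to a constant, and show that a panel chosen on a sample generalizes.

## 2 Related Works

Deferral to several experts is studied in [4, 5]. In particular, [4] treats fairness and limits the number of experts consulted on each input. We limit the number used over all inputs. Fair selection has also been studied with constraints on the composition of the chosen set [13], and with constraints that hold on average over a random set [14]. Our constraints concern the decisions of one fixed panel. To our knowledge, no approximation guarantee was known for this problem.

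The closest results concern maximizing $D$ monotone submodular functions with $s$ elements. Krause et al. [9] show that no positive ratio is achievable for unrestricted $D$, and they reach the optimum with a logarithmic factor more elements. Chekuri, Vondrák and Zenklusen [10] obtain $1-1/e-\varepsilon$ for constant $D$. Udwani [11] obtains $1-1/e-o(1)$ in polynomial time for $D=o(s/\log^3 s)$, and Spaeh and Miyauchi [12] give a more scalable, asymptotically optimal algorithm. The last three analyses handle large marginal values separately and then use concentration of a random set. Our algorithm is deterministic and loses only $O(D/s)$. Panel selection is also harder than this setting in two respects: it involves a continuum of submodular functions, and its constraints may be equalities.

We use several established ideas: the greedy inequality [6, 7], the Lovász extension [15], iterated relaxation of linear programs [16], and Blackwell's approachability argument [18]. Buchbinder and Feldman [17] previously used vertices of linear programs to derandomize submodular maximization.

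## 3 Problem Setting

Let $\mathcal X$ be a finite input set with distribution $\mu$, such as a validation sample. There are $d=L+N$ actions: predicting one of $L$ labels, or deferring to one of $N$ experts. A *rule* $f$ assigns a probability vector $f(x)$ over the actions to each input.

There is one objective and there are $m$ constraints. Throughout, $D=m+1$. Following [1], action $j$ at input $x$ has an embedding $\psi^j(x)=(\psi_0^j(x),\dots,\psi_m^j(x))\in\mathbb R^D$. The performance of a rule is

$$
\Phi(f)=\sum_x\mu(x)\sum_j f_j(x)\psi^j(x).
$$

The rule is *feasible* if $\Phi_i(f)\in I_i$ for $i=1,\dots,m$. Each $I_i$ is a closed interval, possibly a single point. All numerical inputs are rational.

For a panel $S$ of experts, let $V(S)$ be the maximum of $\Phi_0(f)$ over feasible rules that use only labels and members of $S$. The classifier is thus optimized jointly with the deferral decisions. We assume that some rule without deferral is feasible. For integers $1\le s\le N$, define

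$$
G(S)=V(S)-V(\emptyset),\qquad \mathrm{OPT}_s=\max_{|S|\le s}G(S).
$$

**Types of constraints.** Demographic parity, equality of opportunity, equalized odds and intervention budgets all have this form [1]. A constant classifier satisfies any combination of them, so our assumption holds. For bounds on class-wise errors, it has to be checked.

**Lack of diminishing returns.** When $I_i=\{\delta_i\}$, linear programming duality gives the value of the $d$-GNP rule as

$$
V(S)=\min_{\lambda\in\mathbb R^m}\Big\{\sum_i\lambda_i\delta_i+\mathbb E\max_{j\in\text{labels}\,\cup\, S}\Big(\psi^j_0(X)-\sum_i\lambda_i\psi_i^j(X)\Big)\Big\}.
$$

The expression in braces is submodular in $S$ for each $\lambda$. The minimum need not be.

**Example 1 (Equalized odds).** Partition $\mathcal X$ into groups, and let the label $Y$ be a fair coin independent of $X$. Expert $j$ reports $Y$ on a set $U_j\subseteq\mathcal X$ and an independent fair coin elsewhere. We maximize accuracy under exact equalized odds.

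Let $r_a$ be the probability, within group $a$, that an input is deferred to an expert who knows its label. The true and false positive rates in that group differ by $r_a$, and its accuracy is $(1+r_a)/2$. Equalized odds forces all $r_a$ to agree. Conversely, a rule with equal $r_a$ that tosses a coin on the remaining cases is feasible. Hence

$$
G(S)=\tfrac12\min_a\ \Pr\Big(X\in\bigcup_{j\in S}U_j\ \Big|\ \text{group }a\Big).\tag{1}
$$

With two groups and one specialist for each, either expert alone has gain $0$, while the pair has gain $1/2$.

**Linear programming relaxation.** Define the *width* of a rule by

$$
\omega(f)=\sum_{\text{experts }j}\ \max_x f_j(x).
$$

Let $\mathrm{LP}_s$ be the maximum of $\Phi_0(f)-V(\emptyset)$ over feasible rules of width at most $s$. This is a linear program of polynomial size. A rule that uses $s$ experts has width at most $s$, so $\mathrm{LP}_s\ge\mathrm{OPT}_s$.

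**Hardness.** The ratio $1-1/e$ cannot be improved even without constraints, unless P = NP [8]. Constraints force a further loss that is linear in their number.

**Theorem 3.1 (Hardness of panel selection).** *There is a constant $c>0$ such that, for every fixed $\theta\in(0,1]$, it is NP-hard to distinguish the following cases among instances of Example 1 with $D\le\theta s$:*

1. *$\mathrm{OPT}_s=1/2$.*
2. *Every panel of at most $(1+c\theta)s$ experts has gain at most $\frac12(1-1/e-c\theta)$.*

All proofs are in the appendices.

## 4 Rounding a Deferral Rule to a Small Panel

A rule of small width may use every expert in the pool. Our main theorem replaces it by a rule on a small panel whose performance lies exactly on the segment between that rule and a baseline.

**Theorem 4.1 (Exact rounding).** *Let $f^*$ have width at most $s$, and let $f^0$ be a rule without deferral. Let $k>m$ be an integer and let $\varepsilon\in(0,1)$. A deterministic algorithm, running in time polynomial in the input size and $1/\varepsilon$, finds a rule $f$ that uses at most $k$ experts and satisfies*

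$$
\Phi(f)=\rho\,\Phi(f^*)+(1-\rho)\,\Phi(f^0),\qquad\text{where}\quad
1\ge\rho\ge(1-\varepsilon)\Big(1-\exp\Big(-\frac{k-m}{s+m+1}\Big)\Big).
$$

In particular, $f$ is feasible whenever $f^*$ and $f^0$ are.

**Example 2 (Biases that must cancel).** The condition $k>m$ is necessary. Take one input, let the labels have embedding $0$, and let $m+1$ experts have embeddings $(1,v_j)$. Here the $v_j$ are the vertices of a regular simplex centered at the origin of $\mathbb R^m$. The uniform mixture of experts has width $1$ and performance $(1,0)$. Any $m$ of the $v_j$ are linearly independent, so no rule on $m$ experts has performance $(\rho,0)$ with $\rho>0$.

**Hiring by degrees.** In the proof, each expert is temporarily hired for an initial part $[0,y_j]$ of a unit time interval. These intervals are nested, so all experts with $y_j>0$ are available together near time zero.

**Definition 4.2.** A *partial rule* is a nonnegative array $p=(p_j(x))$ with $\sum_jp_j(x)\le1$ for every $x$. Its width is defined as for rules. Let $y_j\in[0,1]$ for experts, and put $y_j=1$ for labels. The pair $(p,y)$ is a *schedule* if, for each $x$, the actions can be assigned disjoint finite unions of intervals such that the set assigned to $j$ has length $p_j(x)$ and lies in $[0,y_j]$.

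The *cost* of a schedule is $\sum_{\text{experts }j}y_j$, and its *panel* is the set of experts with $y_j>0$. The schedule is *sparse* if at most $D$ experts have $0<y_j<1$.

The panel of a sparse schedule has size strictly less than its cost plus $D$. In the next two lemmas, $Wp=\sum_{j,x}p_j(x)w_{j,x}$ for arbitrary vectors $w_{j,x}\in\mathbb R^D$.

**Lemma 4.3 (Sparsification).** *Every schedule can be made sparse in polynomial time without changing $Wp$ or increasing the cost.*

**Lemma 4.4 (Greedy step).** *Let $p^\circ$ be a partial rule of width at most $s$, let $(p,y)$ be a sparse schedule, let $u$ be a linear functional on the range of $W$, and let $0<\alpha\le1/s$. In polynomial time one can find a schedule $(p',y')$ whose cost is larger by at most $\alpha(s+D)$ and which satisfies*

$$
u(Wp'-Wp)\ge\alpha\,u(Wp^\circ-Wp),\qquad \|p'-p\|_\infty\le\alpha(s+1).
$$

The step has two parts. It first gives a short time slot to the $d$-GNP rule of the current panel, with multipliers $u$. This is cheap because only $D$ experts are not yet fully hired. It then gives a slot to the best new expert. We alternate the two lemmas, choosing $u$ to point toward the desired performance vector.

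**Beyond L2D.** The same alternation works for arbitrary submodular objectives.

**Theorem 4.5 (Several submodular objectives).** *Let $g_1,\dots,g_D$ be monotone submodular functions on $N$ elements, given by value oracles, with $g_i(\emptyset)=0$. Suppose some set of size at most $s$ attains given targets $v_1,\dots,v_D>0$. For every integer $k\ge D$ and every $\varepsilon\in(0,1)$, a deterministic algorithm finds a set $S$ with $|S|\le k$ and*

$$
g_i(S)\ge\Big(1-\exp\Big(-\frac{k-D+1}{s+D}\Big)-\varepsilon\Big)v_i\qquad\text{for all }i.
$$

*Its running time is polynomial in $N$, $D$, $1/\varepsilon$ and the bit length of the values.*

For $k=s$ and $\varepsilon=1/(s+1)$, the ratio is $1-1/e-O(D/s)$. By (1), Theorem 3.1 shows that this order of loss is optimal, even for coverage functions.

## 5 Panel Selection and its Statistical Generalization

Algorithm 1 carries out the rounding. We assume $k<N$, since otherwise $f^*$ itself can be returned. The superscript $+$ denotes the pseudoinverse.

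> **Algorithm 1: Rounding to $k$ experts**
>
> **Input:** $f^*,f^0,s,k,\varepsilon$ as in Theorem 4.1.
>
> 1. Set $\tau=\varepsilon/(3d)$, $K=d|\mathcal X|$, $T=(k-m)/(s+D)$, $R=\lceil T(s+2)^2K/\tau^4\rceil$ and $\alpha=T/R$.
> 2. For every action $j$ and input $x$, set
> $$p^\circ_j(x)=(1-2d\tau)f^*_j(x)+\tau,\qquad a_j(x)=(1-2d\tau)f_j^*(x)/p_j^\circ(x),$$
> $$w_{j,x}=\mu(x)\,a_j(x)\Big(\psi^j(x)-\sum_if_i^0(x)\psi^i(x)\Big).$$
> On the range of $W$, use the inner product $\langle v,v'\rangle=v^\top(WW^\top)^+v'$. Put $\rho_r=1-(1-\alpha)^r$.
> 3. Start with $p=0$ and the empty panel. For $r=0,\dots,R-1$, set $e_r=\rho_rWp^\circ-Wp$, apply Lemma 4.4 with $u=\langle e_r,\cdot\rangle$, and then apply Lemma 4.3.
> 4. Set $e_R=\rho_RWp^\circ-Wp$ and $p^c=p^\circ+\frac{1-\tau}{\tau}W^+e_R$. Replace $p$ and each expert's $y_j$ by
> $$\frac{(1-\tau)p+\tau p^c}{1+\tau N}\qquad\text{and}\qquad\frac{(1-\tau)y_j+\tau}{1+\tau N}.$$
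> Apply Lemma 4.3 once more.
> 5. **Return** the rule that, on input $x$, takes action $j$ with probability $p_j(x)a_j(x)$ and follows $f^0$ with the remaining probability.

Step 3 follows the desired segment approximately, and Step 4 removes the remaining error. The rescaling in Step 2 ensures that an inverse-polynomial error can be removed, however ill-conditioned the constraints are.

To select a panel, we let $f^*$ attain $\mathrm{LP}_s$ and let $f^0$ attain $V(\emptyset)$.

**Theorem 5.1 (Panel selection).** *For each row below, a deterministic polynomial-time algorithm finds a panel and an exactly feasible rule with the stated guarantee. In the last row, the time is also polynomial in $1/\varepsilon$.*

| Panel size at most | Gain at least |
|---|---|
| $s+2D$ | $(1-1/e)\,\mathrm{OPT}_s$ |
| $s$, provided $s\ge D$ | $(1-1/e)\,\dfrac{s-D}{s+D}\,\mathrm{OPT}_s$ |
| $\lceil(s+D)\ln(2/\varepsilon)\rceil+m$, for $\varepsilon\in(0,1)$ | $(1-\varepsilon)\,\mathrm{OPT}_s$ |

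By Theorem 3.1, the number of extra experts in the first row and the additional loss in the second are both optimal up to constant factors, for each fixed value of $D/s\le1$.

Finally, let $\mu$ be an arbitrary distribution, and suppose the embeddings are known and have entries in $[-1,1]$. A standard uniform convergence argument transfers the guarantee from a sample to $\mu$.

**Proposition 5.2 (Generalization of the panel).** *Let $s\ge D$, let $\varepsilon,\eta\in(0,1)$, and put $\rho=(1-1/e)(s-D)/(s+D)$. Draw*

$$
n\ge8\varepsilon^{-2}\big(s\ln(N+1)+D\ln(9/\varepsilon)+\ln(2/\eta)\big)
$$

*independent inputs. Widen each $I_i$ by $\varepsilon$ on both sides and apply the second row of Theorem 5.1 to the sample. With probability at least $1-\eta$, the chosen panel admits a rule that, under $\mu$, violates each original constraint by at most $2\varepsilon$ and has objective at least $V(\emptyset)+\rho\,\mathrm{OPT}_s-2\varepsilon$.*

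## 6 Conclusion

Constraints make experts complementary, but $2(m+1)$ extra hires are enough to recover the guarantee of unconstrained selection, and a number linear in $m$ is necessary. We have not determined the best constant. Our results are theoretical, and the polynomial running time has not been optimized. Individual workload limits currently count as one constraint per expert, and it would be useful to handle them without this cost.

## Appendix A: Proof of Theorem 3.1

We use two known polynomial-time reductions from SAT.

**Vertex cover [19, 20].** There is a constant $\beta\in(0,1]$ and a reduction producing a graph with $E$ edges and an integer $\nu\le E$ with the following properties. If the formula is satisfiable, the graph has a vertex cover of size at most $\nu$. Otherwise, every vertex cover has more than $\nu+\beta E$ vertices. This is the constant gap for bounded-degree graphs, whose covers have size $\Omega(E)$.

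**Coverage ([8], in the form used in [21]).** For every $\eta>0$, there is a reduction producing a set system and an integer $t$ with the following properties. If the formula is satisfiable, $t$ sets cover the universe. Otherwise, for every $z$, any $z$ sets cover at most a fraction $1-e^{-z/t}+\eta$.

The published bound is $1-(1-1/t)^z+\eta'$ for $z\le c_0t$, with arbitrary constants $c_0,\eta'>0$ and $t$ arbitrarily large. The form above follows by taking $c_0$ and then $t$ large.

Apply both reductions to the same formula, with $q=\lceil3/\theta\rceil$ and $\eta=\beta/(4eq)$. Put $U=Et$. Take $t$ disjoint copies of the graph and $qE$ disjoint copies of the set system, and build an instance of Example 1:

- Each of the $U$ edges is a group with a single input. Each vertex is an expert who knows its incident edges.
- One further group is uniformly distributed on the union of the universes. Each set is an expert who knows its elements.

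Give all groups equal probability and set $s=\nu t+qU$. Equalized odds among $U+1$ groups consists of $m=2U$ equalities, so $D\le3U\le\theta s$.

If the formula is satisfiable, $s$ experts cover every input. Then (1) gives $\mathrm{OPT}_s=1/2$.

Suppose it is not, and consider a panel of at most $s+\beta U/2$ experts with positive gain. By (1), its vertex experts cover every edge, so there are more than $\nu t+\beta U$ of them. Fewer than $(q-\beta/2)U$ set experts remain. On average, each copy of the set system receives fewer than $(1-\beta/(2q))t$ sets. By concavity of $z\mapsto1-e^{-z/t}$, the covered fraction of the last group is at most

$$
1-e^{-1+\beta/(2q)}+\eta\le1-\frac1e-\frac{\beta}{4eq}.
$$

Since $q\le4/\theta$ and $s\le(q+1)U\le5U/\theta$, we have $\beta/(4eq)\ge\beta\theta/(16e)$ and $\beta U/2\ge\beta\theta s/10$. The theorem follows with $c=\beta/50$. ∎

## Appendix B: Proof of Theorem 4.1

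We first record two facts about schedules.

**Ordering.** A nonnegative array $p$ and a vector $y$ as in Definition 4.2 form a schedule if and only if some total order $\preceq$ on the actions satisfies

$$
\sum_{i\preceq j}p_i(x)\le y_j\qquad\text{whenever }p_j(x)>0.\tag{2}
$$

Given a schedule, order the actions by increasing $y_j$. All time assigned to actions $i\preceq j$ then lies in $[0,y_j]$, which gives (2). Conversely, given (2), assign consecutive intervals in the order $\preceq$.

**Prepending.** Let $(p,y)$ be a schedule whose panel is contained in $S$. Let $h$ be a partial rule that uses only labels and members of $S$. For $\alpha\in[0,1]$, the pair

$$
\big((1-\alpha)p+\alpha h,\ (1-\alpha)y+\alpha\mathbf 1_S\big)\tag{3}
$$

is a schedule, where labels keep $y_j=1$. Indeed, place $\alpha h$ in $[0,\alpha]$ and move the old assignment by the map $t\mapsto\alpha+(1-\alpha)t$.

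### Proof of Lemma 4.3

Fix an order satisfying (2). Let $z=Wp$ and $\mathcal E=\{(j,x):p_j(x)>0\}$. Consider the polytope in the variables $(p_j(x))_{(j,x)\in\mathcal E}$ and $y\in[0,1]^N$ defined by

$$
p\ge0,\qquad Wp=z,\qquad \sum_{i\preceq j}p_i(x)\le y_j\quad\text{for }(j,x)\in\mathcal E.
$$

Entries of $p$ outside $\mathcal E$ are zero, and labels have the constant value $y_j=1$. The current schedule belongs to this polytope. By (2), every point of the polytope is a schedule.

Find a vertex of minimum cost. If some variable $p_j(x)$ vanishes there, delete $(j,x)$ from $\mathcal E$, removing both the variable and its ordering inequality, and repeat. The current point remains feasible after each deletion, so the cost never increases. There are at most $d|\mathcal X|$ deletions.

At the final vertex, every remaining $p$-variable is positive. There are $|\mathcal E|+N$ variables, so there are that many linearly independent tight constraints. At most $D$ come from $Wp=z$, and at most $|\mathcal E|$ are ordering inequalities. Thus at least $N-D$ have the form $y_j=0$ or $y_j=1$. The schedule is sparse. ∎

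### Proof of Lemma 4.4

Let $S$ be the current panel. Define

$$
v_j(x)=u(w_{j,x}),\qquad b(x)=\max\Big\{0,\max_{j\in\text{labels}\,\cup\, S}v_j(x)\Big\},\qquad \Delta_j=\sum_x\big(v_j(x)-b(x)\big)_+.
$$

Labels and members of $S$ have $\Delta_j=0$. Choose an expert $j^*$ maximizing $\Delta_j$. Since $b\ge0$ and $\sum_jp^\circ_j(x)\le1$,

$$
u(Wp^\circ)\le\sum_xb(x)+\sum_{j,x}p_j^\circ(x)\big(v_j(x)-b(x)\big)_+\le\sum_xb(x)+s\Delta_{j^*}.\tag{4}
$$

The second inequality uses $\omega(p^\circ)\le s$.

Let $h$ assign each input with $b(x)>0$ to a label or member of $S$ attaining $b(x)$. Set $h(x)=0$ on the other inputs. Apply (3). The value $u(Wp)$ increases by

$$
\alpha\Big(\sum_xb(x)-u(Wp)\Big).
$$

The cost increases by $\alpha\sum_{j\in S}(1-y_j)$, which is at most $\alpha D$ by sparsity.

If $\Delta_{j^*}>0$, then $j^*\notin S$, and we make a second change. Set $y_{j^*}=\alpha s$. On every input with $v_{j^*}(x)>b(x)$, reassign the interval $[0,\alpha s]$ to $j^*$. The result is a schedule. The reassigned time was either idle or held by actions of value at most $b(x)$. Hence $u(Wp)$ increases by at least $\alpha s\Delta_{j^*}$, and the cost increases by $\alpha s$.

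Adding the two gains and using (4) proves the claimed progress. Each entry of $p$ changes by at most $\alpha$ in the first operation and at most $\alpha s$ in the second. ∎

### Analysis of Algorithm 1

**Step (i): the rescaled problem.** Every entry of $p^\circ$ is at least $\tau$, and $\sum_jp_j^\circ(x)=1-d\tau$. Moreover,

$$
\omega(p^\circ)\le(1-2d\tau)s+N\tau\le s.
$$

Writing $z^\circ=Wp^\circ$, the definition of $W$ gives

$$
z^\circ=(1-2d\tau)\big(\Phi(f^*)-\Phi(f^0)\big).\tag{5}
$$

Since $0\le a_j(x)\le1$, Step 5 turns any partial rule $p$ into a rule with performance $\Phi(f^0)+Wp$.

The norm from Step 2 satisfies $\|v\|=\|W^+v\|_2$ on the range of $W$. Because $W^+W$ is an orthogonal projection, every array $q$ satisfies

$$
\|Wq\|\le\|q\|_2\le\sqrt K\,\|q\|_\infty.\tag{6}
$$

**Step (ii): tracking the segment.** We have $\alpha\le\tau^4/((s+2)^2K)$. In particular, $\alpha\le\min\{1/s,1/2\}$.

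Let $z_r$ be the value of $Wp$ after $r$ rounds. Sparsification does not change this value. Put

$$
\xi_r=e_{r+1}-e_r=\alpha(1-\rho_r)z^\circ-(z_{r+1}-z_r).
$$

Lemma 4.4 and (6) give $\|\xi_r\|\le\alpha(s+2)\sqrt K$ and

$$
\langle e_r,\xi_r\rangle\le\alpha\big\langle e_r,(1-\rho_r)z^\circ-(z^\circ-z_r)\big\rangle=-\alpha\|e_r\|^2.
$$

Therefore

$$
\|e_{r+1}\|^2\le(1-2\alpha)\|e_r\|^2+\alpha^2(s+2)^2K.\tag{7}
$$

As $e_0=0$, induction yields $\|e_r\|^2\le\alpha(s+2)^2K/2\le\tau^4$. After $R$ rounds, the cost is at most $R\alpha(s+D)=k-m$, and $\rho_R\ge1-e^{-T}$.

**Step (iii): removing the error.** Since $\|W^+e_R\|_\infty\le\tau^2$, each entry of $p^c$ differs from that of $p^\circ$ by at most $\tau$. By Step (i), $p^c$ is a partial rule.

Prepend it with weight $\tau$, taking $S$ in (3) to be the whole pool. The resulting schedule has cost at most $k-m+\tau N$. Its image under $W$ is

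$$
(1-\tau)(\rho_Rz^\circ-e_R)+\tau z^\circ+(1-\tau)e_R=\big((1-\tau)\rho_R+\tau\big)z^\circ.
$$

Dividing all times by $1+\tau N$ gives the schedule in Step 4. Its cost is at most $k-m$, because $k-m\ge1$. After sparsification, its panel has size strictly less than $k-m+D=k+1$.

The returned rule therefore uses at most $k$ experts. By (5), its performance has the required form, with

$$
\rho=\frac{(1-2d\tau)\big((1-\tau)\rho_R+\tau\big)}{1+\tau N}.
$$

Finally, $1\ge\rho\ge(1-3d\tau)\rho_R\ge(1-\varepsilon)(1-e^{-T})$.

**Step (iv): running time.** Since $T\le N$, the number of rounds is polynomial. Each round solves polynomially many linear programs whose coefficients are $0$, $\pm1$ or entries of $W$. Within a round, all these programs use the same vector $z$.

By Cramer's rule, a vertex has a common denominator equal to that of $z$ times an integer of polynomial bit length, with a bound independent of the round. The greedy step introduces only factors from the denominators of $\alpha$ and $W$. Bit lengths thus grow by at most a fixed polynomial amount per round, and the total time is polynomial. ∎

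## Appendix C: Proof of Theorem 4.5

We may assume $k<N$ and $s\le N$. Replace $g_i$ by $\min\{g_i/v_i,1\}$, which is again monotone and submodular. Its Lovász extension is

$$
\hat g_i(y)=\int_0^1g_i(\{j:y_j>t\})\,dt,\qquad y\in[0,1]^N.
$$

For an ordering of the elements, let $\beta^i$ be the vector of successive marginal values of $g_i$. We use the following standard fact [15]: $\hat g_i(y)\ge\langle\beta^i,y\rangle$ for every ordering, with equality if the ordering sorts $y$ decreasingly. All inner products in this appendix are Euclidean.

**Sparsification.** Given $y$, take a decreasing ordering. Minimize $\sum_jy'_j$ over $y'\in[0,1]^N$ subject to the $D$ inequalities $\langle\beta^i,y'\rangle\ge\hat g_i(y)$. The point $y$ is feasible. An optimal vertex has at most $D$ fractional coordinates, has no greater cost, and satisfies $\hat g_i(y')\ge\hat g_i(y)$ for every $i$.

**Greedy step.** Suppose $y$ has support $S$ and at most $D$ fractional coordinates. For $u\in\mathbb R_{\ge0}^D$, put $g_u=\sum_iu_ig_i$. Choose $j\notin S$ with the largest marginal value for $g_u$. Since some set of size at most $s$ attains all targets, monotonicity and submodularity give

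$$
\sum_iu_i\le g_u(S)+s\big(g_u(S\cup\{j\})-g_u(S)\big).\tag{8}
$$

Set $y'=(1-\alpha)y+\alpha\mathbf 1_S+\alpha s\mathbf 1_{\{j\}}$. The cost increases by at most $\alpha(s+D)$. Use the ordering that lists $S$ by decreasing $y$, then $j$, and then the other elements. It shows that $\hat g_i(y')\ge\hat g_i(y)+\Gamma_i$, where

$$
\Gamma_i=\alpha\big(g_i(S)-\hat g_i(y)\big)+\alpha s\big(g_i(S\cup\{j\})-g_i(S)\big).
$$

We have $0\le\Gamma_i\le\alpha(s+1)$. By (8), $\langle u,\Gamma\rangle\ge\alpha\langle u,\mathbf 1-\hat g(y)\rangle$.

**Iteration.** Set

$$
T=\frac{k-D+1}{s+D},\qquad R=\Big\lceil\frac{T(s+2)^2D}{\varepsilon^2}\Big\rceil,\qquad\alpha=\frac TR,\qquad\rho_r=1-(1-\alpha)^r.
$$

Start from $y=0$. In round $r$, take a greedy step with $u=e_r:=(\rho_r\mathbf 1-\hat g(y))_+$, and then sparsify. The cost never exceeds $k-D+1$. After each sparsification the support therefore has size at most $k<N$, so the next step is well defined.

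Put $\xi=\alpha(1-\rho_r)\mathbf 1-\Gamma$. Coordinatewise, $0\le e_{r+1}\le|e_r+\xi|$. Moreover, $\|\xi\|\le\alpha(s+2)\sqrt D$ and

$$
\langle e_r,\xi\rangle\le\alpha\langle e_r,\hat g(y)-\rho_r\mathbf 1\rangle=-\alpha\|e_r\|^2.
$$

Thus (7) holds with $D$ in place of $K$, and $\|e_R\|\le\varepsilon$. By monotonicity, the final support $S$ satisfies

$$
g_i(S)\ge\hat g_i(y)\ge\rho_R-\varepsilon\ge1-e^{-T}-\varepsilon.
$$

Bit lengths are controlled as in Step (iv) of Appendix B. ∎

## Appendix D: Proof of Theorem 5.1

Compute $f^*$ and $f^0$ by linear programming. Both are feasible, so Theorem 4.1 returns a feasible rule with gain $\rho\,\mathrm{LP}_s\ge\rho\,\mathrm{OPT}_s$. Write $T=(k-m)/(s+D)$.

For $k=s+2D$, we have $T=1+1/(s+D)$. Hence

$$
1-e^{-T}\ge1-\frac1e+\frac1{2e(s+D)}.
$$

Taking accuracy parameter $1/(6(s+D))$ gives $\rho\ge1-1/e$.

For $k=s\ge D$, we have $T=(s-D+1)/(s+D)\le1$, so concavity gives $1-e^{-T}\ge(1-1/e)T$. With accuracy parameter $1/(s+1)$, this yields $\rho\ge(1-1/e)(s-D)/(s+D)$.

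In the last row, $e^{-T}\le\varepsilon/2$. Accuracy parameter $\varepsilon/2$ gives $\rho\ge1-\varepsilon$. ∎

## Appendix E: Proof of Proposition 5.2

Let $Z(S)$ be the set of performance vectors under $\mu$ of all rules on the panel $S$. It is compact and convex, as shown in the proof of the $d$-GNP theorem in [1]. Its support function is

$$
h_S(u)=\mathbb E\max_{j\in\text{labels}\,\cup\, S}\langle u,\psi^j(X)\rangle.
$$

Define $\hat Z(S)$ and $\hat h_S$ in the same way for the sample.

For $\|u\|_1\le1$, the integrand lies in $[-1,1]$ and is $1$-Lipschitz in $u$ for the $\ell_1$ norm. The unit ball has an $\varepsilon/4$-net of size at most $(9/\varepsilon)^D$. There are at most $(N+1)^s$ panels of size at most $s$. For each panel and net point, Hoeffding's inequality bounds the probability of an error above $\varepsilon/2$ by $2e^{-n\varepsilon^2/8}$.

With probability at least $1-\eta$, we therefore have $|h_S-\hat h_S|\le\varepsilon$ on the whole unit ball, for all these panels. Equivalently, $Z(S)$ and $\hat Z(S)$ are within Hausdorff distance $\varepsilon$ in the $\ell_\infty$ norm.

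On this event, the widened sample problem is feasible without deferral. Its value satisfies $\hat V(S)\ge V(S)-\varepsilon$ whenever $|S|\le s$. Theorem 5.1 returns a feasible sample rule with objective at least

$$
(1-\rho)\hat V(\emptyset)+\rho\max_{|S|\le s}\hat V(S)\ge V(\emptyset)+\rho\,\mathrm{OPT}_s-\varepsilon.
$$

Some rule on the same panel has performance under $\mu$ within $\varepsilon$ of this sample performance in every coordinate. That rule satisfies both claims. ∎
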